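# Dynamic LATEs without Homogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single lottery is often used to trace the effects of an irreversible treatment over time, even though losers can be treated later. Ferman and Tecchio (2025) show that per-period instrumental variable (IV) estimands may then weight treatment effects negatively. They identify dynamic local average treatment effects (LATEs) by assuming that average effects are common across latent groups and calendar periods. This paper extends the first result to all estimands and removes the homogeneity from the second. Under an overlap condition, no estimand can guarantee nonnegative weights on a period's effects if and only if some control units have adopted late by then. If effects are stable over calendar time and there are no defiers, pooled IV has nonnegative weights however much groups differ. Finally, under rank similarity of outcome paths, which restricts no average effect, one binary instrument point identifies the effect of every adoption date in every period. This holds under a rank condition and, given full support, for almost every rule of late take-up.

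## 1 Introduction

One-time instruments are routinely used to follow the effects of an irreversible treatment over several periods. A training program admits applicants once and records their earnings for years. A first attempt at in-vitro fertilization succeeds or fails, and careers are observed long afterward (Lundborg, Plug and Rasmussen 2017). In both cases, some of those whom the instrument left untreated are treated later.

Ferman and Tecchio (2025), henceforth FT, study this design. They decompose the per-period IV estimand into average effects for latent groups, and show that some weights are negative if the first stage ever falls. They then identify dynamic LATEs by a recursion, assuming that the average effect of a given exposure is the same across calendar periods and across the relevant latent groups. Without homogeneity they obtain bounds.

I prove three results. The first is a converse to FT's decomposition. Under overlap, every identified weighted sum of group-average effects is a combination of reduced forms. The negative weights result therefore extends from the per-period IV estimand to every function of the observed distribution, and FT's sufficient condition is replaced by a necessary and sufficient one.

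The second result drops homogeneity across groups. If each group's effects are stable over calendar time and there are no defiers, the IV estimand that pools the first $t$ periods is a convex average of effects. When some control units adopt in the second period, combinations of these pooled estimands are the only ones with nonnegative weights.

The third result is point identification with no homogeneity of average effects in any dimension. I assume instead that the joint distribution of outcome ranks over time, within latent groups, does not depend on the adoption date. Past ranks can then be recovered one period at a time, and their interactions with the instrument supply the missing equations. With $T$ periods this identifies all $T(T+1)/2$ effects for first-period compliers, where FT identify $T$. It needs no covariates, second instrument or selection model, and it allows defiers after the first period. The rank assumption requires continuous outcomes, and it neither implies nor is implied by FT's homogeneity.

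The closest work besides FT is Angrist et al. (2026), who identify exposure effects under wave ignorability, a restriction on how effects vary over calendar time. Without it, they identify averages of contrasts between earlier and later treatment, in the spirit of Angrist and Imbens (1995). My weights, like FT's, refer to contrasts between treatment and no treatment. Goff (2024) characterizes by a row-space condition the effects that instruments identify without restrictions on outcomes. My converse is of the same type, but it holds at a single observed distribution and covers weighted sums across periods.

The third result combines several existing ideas. Rank similarity is due to Chernozhukov and Hansen (2005), whose rank condition needs as many instrument values as treatment values. The first-period step is the counterfactual mapping of Vuong and Xu (2017), and removing earlier effects recursively goes back to Robins (1994). Callaway, Li and Oka (2018) restrict dependence over time in a related way in difference-in-differences. Hull (2018) and Caetano and Escanciano (2021) use variation of the first stage across covariates to make up for a missing instrument. Feng (2020) and Chernozhukov et al. (2024) identify multivalued treatment effects with a binary instrument by restricting selection. The passage from local to global identification along a path of quantiles is Feng's (Lemma 3.1), and generic identification by counting dimensions is classical (McManus 1992). To my knowledge, the use of post-assignment outcomes to separate calendar time from exposure with one static instrument is new.

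Section 2 develops the ideas with two periods, first for weights (Section 2.1) and then for point identification (Section 2.2). Section 3 gives the general statements and Section 4 concludes. The Appendix contains the proofs.

## 2 Two-period setting

In this section $T=2$, but the definitions and assumptions are worded for any $T\ge2$. Since treatment is irreversible, a treatment path is described by its adoption date $k\in\mathcal K=\{1,\dots,T,\infty\}$, where $\infty$ means never treated. Let $K(z)$ be the adoption date when the binary instrument $Z$ equals $z$, and let $D_t(z)=\mathbf 1\{K(z)\le t\}$.

The potential outcome at $t$ under adoption at $k$ is $Y_t(k)$, with $Y_t(k)=Y_t(\infty)$ for $k>t$. This notation builds in FT's exclusion restriction. Potential outcomes are integrable. We observe $Z$, $K=K(Z)$ and $Y_t=Y_t(K)$ for all $t$, and hence $D_t=D_t(Z)$.

A unit's latent group is $G=(K(1),K(0))$, and $\pi_{ab}=\mathbb P(G=(a,b))$. The compliers at $t$ are $C_t=\{K(1)\le t<K(0)\}$. The reduced forms and first stages are
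$$RF_t=\mathbb E[Y_t\mid Z=1]-\mathbb E[Y_t\mid Z=0],\qquad FS_t=\mathbb E[D_t\mid Z=1]-\mathbb E[D_t\mid Z=0],$$
with $FS_0=0$.

**Assumption 2.1 (Valid instrument).**

1. $0<\mathbb P(Z=1)<1$, and $Z$ is independent of the vector formed by $G$ and all potential outcomes.
2. $FS_1>0$.
3. $\mathbb P(K(0)=1<K(1))=0$.

These are FT's conditions, except that independence holds jointly across periods, as it does under random assignment. A *structure* is a distribution of $Z$, $G$ and the potential outcomes that satisfies Assumption 2.1. Two structures are *equivalent* if they give the same distribution of $(Z,K,Y_1,\dots,Y_T)$.

For a group or union of groups $g$ with positive probability, let
$$\Delta_t^\tau(g)=\mathbb E[Y_t(t-\tau)-Y_t(\infty)\mid g],\qquad 0\le\tau<t,$$
and set $\Delta_t^\tau(g)=0$ for $\tau<0$. The dynamic LATEs are $\Delta_t^{t-1}(C_1)$. By independence,
$$RF_t=\sum_{a,b}\pi_{ab}\big[\Delta_t^{t-a}(a,b)-\Delta_t^{t-b}(a,b)\big].\tag{1}$$
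This is FT's Proposition 3.1, indexed by adoption dates.

### 2.1 Decomposition of arbitrary estimands

An *estimand* is any real function of the observed distribution. It *has weights* $w$ at a structure if it equals $\sum_{g,t,\tau}w_t^\tau(g)\Delta_t^\tau(g)$ in every equivalent structure with the same group probabilities. The sum runs over groups of positive probability. Weights may thus depend in any way on the observed distribution and on the unknown group probabilities.

**Assumption 2.2 (Overlap).** There are $\epsilon>0$ and a nondegenerate distribution $\nu$ with bounded support such that the following holds. In every group of positive probability, the joint distribution of the potential outcomes is at least $\epsilon\mu$, where $\mu$ makes them independent draws from $\nu$.

Overlap holds if the potential outcomes have positive continuous joint densities in every group. It also holds if they are binary and every configuration has positive probability in every group.

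Call a structure *regular* if it satisfies overlap and $\pi_{1b}>0$ for each $b\in\mathcal K\setminus\{1\}$ with $\mathbb P(K=b\mid Z=0)>0$. Proposition 3.1 shows that the second requirement adds no restriction on the data.

**Proposition 2.1.** *An estimand that has weights at a regular structure has the weights of $c_1RF_1+c_2RF_2$ for some $c_1,c_2$. If $\mathbb P(K=2\mid Z=0)>0$, its second-period weights either include a negative one or are all zero.*

*Proof.* Take $T=2$ in Corollary 3.1. ∎

The source of the problem is the group $(1,2)$, whose treatment the instrument only brings forward. It enters $RF_2$ through $\Delta_2^1-\Delta_2^0$, and no other use of the data separates these two terms.

Suppose now that there are no defiers and that $\Delta_1^0(g)=\Delta_2^0(g)$ within each group. The negative term in $RF_2$ then cancels against the same group's term in $RF_1$:
$$RF_1+RF_2=FS_1\,\Delta_2^1(C_1)+FS_2\,\Delta_2^0(C_2).$$
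Hence $(RF_1+RF_2)/(FS_1+FS_2)$ is a convex average of effects. FT's recursive estimand,
$$\frac{RF_2}{FS_1}+\frac{FS_1-FS_2}{FS_1}\,\frac{RF_1}{FS_1},\tag{2}$$
is generally not. It puts weight $-\pi_{12}FS_2/FS_1^2$ on the impact effect of group $(1,2)$.

### 2.2 Point identification of dynamic LATEs

To let effects vary with calendar time as well, I use the distribution of outcome paths. Let $F_{t,k}$ and $Q_{t,k}$ be the distribution and quantile functions of $Y_t(k)$. Define the ranks $U_t(k)=F_{t,k}(Y_t(k))$.

**Assumption 2.3 (Rank similarity of paths).** Each $F_{t,k}$ is continuous, and its support is an interval. Conditional on $G$, the distribution of $(U_1(k),\dots,U_T(k))$ is the same for all $k\in\mathcal K$.

Write $U=(U_1,\dots,U_T)$ for the ranks under $k=\infty$. The assumption holds if $Y_t(k)=Q_{t,k}(U_t)$, with a different quantile function for every period and adoption date. It also allows ranks to be redrawn after adoption, provided their joint distribution within groups is preserved. Selection may depend on past, current and future ranks in any way.

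The realized rank $V_t=F_{t,K}(Y_t)$ has a useful property: the whole path $(V_1,\dots,V_T)$ is independent of $Z$. The first period is a standard binary problem, so $V_1$ can be recovered. In the second period, the three quantiles $y_k=Q_{2,k}(u)$, $k\in\{1,2,\infty\}$, satisfy $\mathbb P(Y_2\le y_K)=u$ and
$$\mathbb P(V_1\in A,\,Y_2\le y_K\mid Z=1)=\mathbb P(V_1\in A,\,Y_2\le y_K\mid Z=0)$$
for every set $A$. Taking only $A=[0,1]$ gives two equations for three unknowns. Other sets give more equations.

To say when these equations are informative, let $U_{<t}=(U_1,\dots,U_{t-1})$. For $s\le t$, define the first stage by rank history as
$$FS_{s,t}(A\mid u)=\mathbb E\big[(D_s(1)-D_s(0))\,\mathbf 1\{U_{<t}\in A\}\;\big|\;U_t=u\big].$$

**Proposition 2.2.** *Suppose Assumptions 2.1 and 2.3 hold, and $\mathbb P(C_1\mid U_1=u)$ is positive and continuous on $[0,1]$. Suppose also that, for two sets $A_1,A_2$, the matrix $[FS_{s,2}(A_l\mid u)]_{l,s\le2}$ is continuous and nonsingular on $[0,1]$. Then $\Delta_1^0(C_1)$, $\Delta_2^1(C_1)$ and $\Delta_2^0(C_1)$ are identified.*

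*Proof.* Take $T=2$ in Proposition 3.2. ∎

The matrix condition says that the change in the first stage depends on first-period performance. This is natural when lottery losers with low earnings are more likely to seek training later.

For an example, let $U_1,U_2$ be independent uniforms and $K(1)=1$. Let $K(0)=2$ with probability $1-(U_1+U_2)/2$ and $K(0)=\infty$ otherwise. Set $Y_t(\infty)=U_t$, $Y_t(1)=U_t+1$ and $Y_2(2)=U_2+4$.

All effects are positive, and the second-period dynamic LATE is $1$. Yet $FS_1=1$, $FS_2=1/2$, $RF_1=1$ and $RF_2=-1$, so the IV estimand is $-2$ and (2) equals $-1/2$. With $A_1=[0,1]$ and $A_2=[0,1/2]$, the matrix in Proposition 2.2 has rows $(1,\ 1/4+u/2)$ and $(1/2,\ 1/16+u/4)$. Its determinant is $-1/16$, so the value $1$ is identified.

**Remark 1.** Assumption 2.3 alone is not enough. Keep $U_1,U_2$ independent and $K(1)=1$. In one structure, $Y_t(k)=U_t$ and a fair coin sets $K(0)$ to $2$ or $\infty$. In another, $\mathbb P(K(0)=2\mid U)=U_2$, $Y_2(2)=U_2^2$ and $Y_2(\infty)=2U_2-U_2^2$, with the other outcomes unchanged. In both, the observed outcomes are independent uniforms given $(Z,K)$. The second-period dynamic LATEs are $0$ and $-1/6$.

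## 3 $T$-periods setting

Now let $T\ge2$ be arbitrary.

### 3.1 Decomposition of arbitrary estimands with $T$ periods

Near a regular structure, the $T$ equations in (1) are the only restrictions that the data place on group-average effects.

**Proposition 3.1.**

1. *Every structure that satisfies Assumption 2.2 is equivalent to a regular one.*
2. *Take a regular structure with array of effects $\Delta$. Let $\eta$ be an array, indexed like $\Delta$, that makes the right side of (1) zero for every $t$. For all $h$ close enough to zero, some equivalent structure has the same group probabilities and effects $\Delta+h\eta$.*

*Proof.* Appendix A.1. ∎

**Corollary 3.1.**

1. *If an estimand has weights $w$ at a regular structure, there are numbers $c_1,\dots,c_T$ such that*
$$w_t^\tau(a,b)=c_t\,\pi_{ab}\big[\mathbf 1\{a=t-\tau\}-\mathbf 1\{b=t-\tau\}\big].\tag{3}$$
*Its value is therefore $\sum_tc_tRF_t$. If $\mathbb P(2\le K\le t\mid Z=0)>0$, its period-$t$ weights either include a negative one or are all zero.*

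2. *Suppose the data are generated by a structure that satisfies Assumption 2.2, and fix $t$. The following are equivalent:*
   - *Some estimand has nonnegative weights, not all zero in period $t$, at every structure consistent with the data.*
   - *$\mathbb P(2\le K\le t\mid Z=0)=0$.*

*Proof.* Appendix A.2. ∎

FT's Corollary 3.1 concerns $RF_t/FS_t$ and assumes $FS_k<FS_{k-1}$ for some $k\le t$. That condition implies $\mathbb P(K=k\mid Z=0)>0$. Under overlap, then, their negative weights cannot be avoided by changing the estimand, and they cannot be ruled out even when the first stage rises, as long as some control units adopt late.

The next assumption leaves differences across groups unrestricted.

**Assumption 3.1 (Stable effects within groups).** $K(1)\le K(0)$ almost surely. For each group $g$ of positive probability, $\Delta_t^\tau(g)=\Delta^\tau(g)$ does not depend on $t$.

Define
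$$IV_{1:t}=\frac{RF_1+\dots+RF_t}{FS_1+\dots+FS_t}.$$
This is the IV coefficient from pooling periods $1,\dots,t$ with period dummies and the single instrument $Z$.

**Corollary 3.2.** *Suppose Assumptions 2.1 and 3.1 hold.*

1. *For every $t$, $FS_t=\mathbb P(C_t)\ge0$ and*
$$IV_{1:t}=\sum_{s=1}^t\frac{FS_s}{FS_1+\dots+FS_t}\,\Delta_t^{t-s}(C_s),\tag{4}$$
*where terms with $FS_s=0$ are omitted.*

2. *Suppose the structure is regular and $\mathbb P(K=2\mid Z=0)>0$. Define weights on the $\Delta^\tau(g)$ as before, comparing only structures that satisfy Assumption 3.1. An estimand has nonnegative weights if and only if it has the weights of a nonnegative combination of $IV_{1:1},\dots,IV_{1:T}$.*

*Proof.* Appendix A.3. ∎

**Remark 2.** FT's recursive estimands $\delta^0,\dots,\delta^{T-1}$ solve $RF_t=\sum_{k\le t}(FS_k-FS_{k-1})\delta^{t-k}$. Summing over periods gives $\sum_{s\le t}RF_s=\sum_{s\le t}FS_s\,\delta^{t-s}$. If effects are also common across groups, (4) is therefore equivalent to FT's identification formula. If they are not, these first-stage-weighted averages of the $\delta^\tau$ keep a causal meaning, although the individual $\delta^\tau$ may not. FT's own assumption allows later defiers and equates only selected effects, so it is not formally stronger than Assumption 3.1.

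### 3.2 Point identification with $T$ periods

Homogeneity of averages across groups cannot accommodate both calendar time and exposure. If $\Delta_t^\tau(g)=\delta_t^\tau$ for every $g$, then (1) becomes
$$RF_t=\sum_{k\le t}(FS_k-FS_{k-1})\,\delta_t^{t-k}.$$
By Proposition 3.1, the dynamic LATE at $t$ is then unidentified at a regular structure whenever the first stage changes between periods $1$ and $t$.

Assumption 2.3 gives more equations. For $V_{<t}=(V_1,\dots,V_{t-1})$ and $u\in(0,1)$, the quantiles $y_k=Q_{t,k}(u)$ satisfy
$$\begin{gathered}\mathbb P(V_{<t}\in A,\,Y_t\le y_K\mid Z=1)=\mathbb P(V_{<t}\in A,\,Y_t\le y_K\mid Z=0)\quad\text{for all Borel }A,\\ \mathbb P(Y_t\le y_K)=u.\end{gathered}\tag{5}$$
Here $y_k=y_\infty$ for $k>t$. Solving (5) at $t$ gives $V_t$, which is then used at $t+1$.

**Assumption 3.2 (Rank condition).** For each $t$ there are finitely many Borel sets $A_1,\dots,A_N$ of rank histories such that the $N\times t$ matrix $J_t(u)=[FS_{s,t}(A_l\mid u)]_{l,s}$ is continuous and has rank $t$ on $[0,1]$.

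At $t=1$ there is no history, and the condition says that $\mathbb P(C_1\mid U_1=u)$ is positive and continuous.

**Proposition 3.2.** *Suppose Assumptions 2.1, 2.3 and 3.2 hold. Every equivalent structure that satisfies Assumption 2.3 has the same $F_{t,k}$ for all $t$ and $k$. The population effects $\mathbb E[Y_t(k)-Y_t(\infty)]$ are therefore identified. So is $\Delta_t^\tau(C_1)$ for all $0\le\tau<t\le T$:*
$$\Delta_t^\tau(C_1)=\frac{\mathbb E[W_t^\tau D_1\mid Z=1]-\mathbb E[W_t^\tau D_1\mid Z=0]}{FS_1},\qquad W_t^\tau=Q_{t,t-\tau}(V_t)-Q_{t,\infty}(V_t).\tag{6}$$

*Proof.* Appendix A.4. ∎

Identification is global, and the competing structures need not satisfy Assumption 3.2. Since $\Delta_t^\tau(C_1)$ is identified for every $t$, the calendar-time homogeneity that FT assume can be tested.

The next result dispenses with the rank condition and with smoothness. Partition $[0,1]$ into $N\ge T+2$ intervals $I_1,\dots,I_N$ of positive length. Let $\Lambda\subset\mathbb R^{NT}$ be the set of arrays $\lambda_{l,k}\ge0$, with $l\le N$ and $k\in\mathcal K\setminus\{1\}$, such that $\sum_k\lambda_{l,k}\le1$ for each $l$.

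Given a distribution of $(U,G)$, its *$\lambda$-modification* changes late take-up as follows. A first-period complier with $U_1\in I_l$ has $K(0)$ reset to $k$ with probability $\lambda_{l,k}$, by an independent draw. This leaves $U$, $K(1)$ and $C_1$ unchanged. For given quantile functions, it also leaves every $\Delta_t^\tau(C_1)$ unchanged.

**Proposition 3.3.** *Take the distribution of $(U,G)$ from a structure that satisfies Assumption 2.3. Suppose that, given $C_1$, the pair $(U_1,U_t)$ has support $[0,1]^2$ for each $t\ge2$. Then there is a Lebesgue null set $\mathcal N\subset\Lambda$, of Hausdorff dimension at most $NT-(N-T-1)$, with the following property. For each $\lambda\in\Lambda\setminus\mathcal N$, the conclusions of Proposition 3.2 hold at every structure that satisfies Assumption 2.3 and in which $(U,G)$ has the $\lambda$-modified distribution.*

*Proof.* Appendix A.5. ∎

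The exceptional set does not depend on the quantile functions, so identification does not rest on any feature of the effects. Apart from the support condition, serial dependence is unrestricted. Failures such as the one in Remark 1 disappear after an arbitrarily small change in late take-up.

**Remark 3.** Assumption 2.3 restricts no average effect. Take any group probabilities allowed by Assumption 2.1 and any array of numbers $\Delta_t^\tau(g)$. Some structure with those probabilities and effects satisfies Assumption 2.3 and the support condition of Proposition 3.3 (Appendix A.6). The assumption does link groups to one another, since the same quantile functions apply to all of them.

## 4 Conclusion

Under overlap, the negative weights found by FT are a property of the design. Once control units adopt late, no estimand can be guaranteed to avoid them without further assumptions. If there are no defiers and effects are stable over calendar time within groups, pooling periods removes them.

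Dynamic LATEs themselves are point identified with unrestricted average effects if outcome paths are rank similar and a rank condition holds. Given full support, they are identified for almost every rule of late take-up. This argument does not cover discrete outcomes or outcomes with mass points. Inference based on (5) is left open, and it will be difficult near the exceptional cases.

## A Proofs

### A.1 Proof of Proposition 3.1

**Part 1.** Since $FS_1>0$, we have $\pi_{1b'}>0$ for some $b'\ge2$. Suppose $b\ge2$ has $\mathbb P(K=b\mid Z=0)>0$ and $\pi_{1b}=0$. Then $\pi_{ab}>0$ for some $a\ge2$.

Take $0<\delta<\epsilon\min(\pi_{1b'},\pi_{ab})$. In the joint distribution of groups and potential outcomes, subtract $\delta\mu$ from each of the groups $(1,b')$ and $(a,b)$. Add $\delta\mu$ to each of $(1,b)$ and $(a,b')$.

For each $z$, the joint distribution of $K(z)$ and the potential outcomes is unchanged, so the new structure is equivalent. No first-period defiers are created, no group disappears, and overlap holds with a smaller constant. Repeating this for each such $b$ gives a regular structure.

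**Part 2.** Let $\nu$ have mean $m$ and variance $\sigma^2$, and put $\xi(y)=(y-m)/\sigma^2$. Then $\xi$ is bounded on the support of $\nu$, $\int\xi\,d\nu=0$ and $\int y\,\xi\,d\nu=1$.

For numbers $\alpha_t(g)$ chosen below, let
$$\gamma_{t,k}(g)=\alpha_t(g)+\eta_t^{t-k}(g),$$
where $\eta_t^\tau=0$ for $\tau<0$. To the conditional distribution of the potential outcomes in group $g$, add the signed measure
$$h\sum_{t=1}^T\ \sum_{k\in\{1,\dots,t,\infty\}}\gamma_{t,k}(g)\,\xi(y_{t,k})\;\mu(dy).$$
Its total mass is zero. By overlap, the result is a probability distribution for small $|h|$. The mean of $Y_t(k)$ in group $g$ changes by $h\gamma_{t,k}(g)$, so the effects become $\Delta+h\eta$.

Now integrate out the unobserved coordinates. Given $Z=z$, the measure of $(Y_1,\dots,Y_T)$ on the event $K=k$ changes by
$$h\sum_{t=1}^T\Big[\sum_{g:\,K(z)=k}\pi_g\,\gamma_{t,k}(g)\Big]\xi(y_t)\;\nu^{\otimes T}(dy).$$
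It remains to make every bracket zero.

Fix $t$ and write $x_{ab}=\pi_{ab}\alpha_t(a,b)$. We need a matrix $x$ that vanishes where $\pi$ does and has row sums and column sums
$$r_a=-\sum_b\pi_{ab}\,\eta_t^{t-a}(a,b),\qquad s_b=-\sum_a\pi_{ab}\,\eta_t^{t-b}(a,b).$$
The hypothesis on $\eta$ says that $\sum_ar_a=\sum_bs_b$. Rows and columns of probability zero have zero targets. Fill in the others as follows.

1. The only possible group in column $1$ is $(1,1)$. Set $x_{11}=s_1$.
2. In each row $a\ge2$, put $r_a$ on one group of positive probability and zero elsewhere. That group is not in column $1$.
3. In each column $b\ge2$, choose $x_{1b}$ to give the sum $s_b$. Regularity permits this.

Row $1$ then sums to $r_1$ because the totals agree. ∎

### A.2 Proof of Corollary 3.1

**Part 1.** The estimand takes the same value in equivalent structures. By Proposition 3.1, $\sum w_t^\tau(g)\eta_t^\tau(g)=0$ for every $\eta$ in the kernel of the linear map in (1). Hence $w$ is a linear combination of the $T$ rows of that map, which is (3).

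If $\mathbb P(K=b\mid Z=0)>0$ for some $2\le b\le t$, regularity gives $\pi_{1b}>0$. Then
$$w_t^{t-1}(1,b)=c_t\pi_{1b},\qquad w_t^{t-b}(1,b)=-c_t\pi_{1b}.$$
Either one of these is negative, or $c_t=0$ and all period-$t$ weights vanish.

**Part 2.** Suppose $\mathbb P(2\le K\le t\mid Z=0)>0$. By Proposition 3.1, some regular structure is consistent with the data, and Part 1 rules out the required weights there.

Suppose instead that the probability is zero. In any structure consistent with the data, a group with $b\le t$ has $b=1$, hence $a=1$, and it cancels in (1). So $RF_t$ has nonnegative weights, and they are positive for the first-period compliers. ∎

### A.3 Proof of Corollary 3.2

**Part 1.** Since $K(1)\le K(0)$, we have $D_t(1)-D_t(0)=\mathbf 1\{C_t\}$ and $FS_t=\mathbb P(C_t)$. For a group $g=(a,b)$ with $a\le b$,
$$\sum_{s=1}^t\big[\Delta^{s-a}(g)-\Delta^{s-b}(g)\big]=\sum_{\tau\ge0:\ t-b<\tau\le t-a}\Delta^\tau(g)=\sum_{s=1}^t\mathbf 1\{a\le s<b\}\,\Delta^{t-s}(g).$$
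Multiply by $\pi_{ab}$, sum over groups and use (1). This gives $\sum_{s\le t}RF_s=\sum_{s\le t}\mathbb P(C_s)\Delta_t^{t-s}(C_s)$, which is (4).

**Part 2.** Sufficiency follows from Part 1. For necessity, apply Proposition 3.1 to arrays $\eta$ that do not depend on $t$. The resulting structures satisfy Assumption 3.1. As in A.2, the weights must be those of some $\sum_tc_tRF_t$, namely
$$w^\tau(a,b)=\pi_{ab}(c_{a+\tau}-c_{b+\tau}),\qquad\text{with }c_t=0\text{ for }t>T.$$
Regularity gives $\pi_{12}>0$. Nonnegative weights for group $(1,2)$ then require $c_1\ge\dots\ge c_T\ge0$. Finally,
$$\sum_tc_tRF_t=\sum_t(c_t-c_{t+1})(FS_1+\dots+FS_t)\,IV_{1:t},$$
and every coefficient on the right is nonnegative. ∎

### A.4 Proof of Proposition 3.2

Steps 1 and 2 use only Assumptions 2.1 and 2.3.

**Step 1: realized ranks.** Given $Z=z$ and $G=g$, the adoption date is a constant $k$ and $V=U(k)$. Independence and rank similarity imply that
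$$(V,G)\text{ given }Z=z\text{ is distributed as }(U,G).\tag{7}$$
So $V$ is independent of $Z$ and each $V_t$ is uniform, which gives (5).

By (7) and first-period monotonicity, the numerator of (6) equals
$$\mathbb E\big[(Q_{t,t-\tau}(U_t)-Q_{t,\infty}(U_t))\,\mathbf 1\{C_1\}\big].$$
Given $C_1$, rank similarity makes $Q_{t,k}(U_t)$ distributed as $Y_t(k)$. Since $\mathbb P(C_1)=FS_1$, (6) follows. It remains to identify the $F_{t,k}$.

**Step 2: equations for a competing structure.** Take an equivalent structure that satisfies Assumption 2.3, and mark its objects with a tilde. Argue by induction on $t$, assuming $\tilde F_{s,k}=F_{s,k}$ for all $s<t$ and all $k$. Then $\tilde V_{<t}$ and $V_{<t}$ are the same function of the data.

For $v=(v_1,\dots,v_t,v_\infty)\in[0,1]^{t+1}$, set $v_k=v_\infty$ for $k>t$ and define
$$\Phi(A,v)=\mathbb E\Big[\mathbf 1\{U_{<t}\in A\}\big(\mathbf 1\{U_t\le v_{K(1)}\}-\mathbf 1\{U_t\le v_{K(0)}\}\big)\Big].$$
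Call $v$ *diagonal* if its coordinates are all equal.

Let $v_k(u)=F_{t,k}(\tilde Q_{t,k}(u))$ for $u\in(0,1)$. This function is nondecreasing. It is continuous because $F_{t,k}$ is continuous and $\tilde F_{t,k}$ has an interval as its support. Since $V_t$ has no atoms, the events $\{Y_t\le\tilde Q_{t,K}(u)\}$ and $\{V_t\le v_K(u)\}$ agree almost surely.

The competing quantiles satisfy (5), which involves only the observed distribution. Using (7) for the true structure, we obtain
$$\Phi(A,v(u))=0\ \text{ for all }A,\qquad\mathbb P\big(V_t\le v_K(u)\big)=u.\tag{8}$$
If $v(u)$ is diagonal, the second equation makes its common value $u$, so $\tilde Q_{t,k}(u)=Q_{t,k}(u)$ for every $k$. It therefore suffices to show that $v(u)$ is diagonal for every $u$.

**Step 3: no solutions close to the diagonal.** Let $R(w)$ be the matrix whose column $R_k(w)$ is column $k$ of $J_t(w)$ minus column $k-1$, with column $0$ taken as zero. It is continuous and has rank $t$. Stack $\Phi(A_l,v)$, $l\le N$, into a vector $\Phi(v)$. Subtracting $\mathbf 1\{U_t\le v_\infty\}$ from both indicators and using that $U_t$ is uniform gives
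$$\Phi(v)=\sum_{k=1}^t\int_{v_\infty}^{v_k}R_k(w)\,dw.$$

By compactness, there is $\kappa>0$ such that $\|R(w)x\|\ge\kappa\max_k|x_k|$ for all $w\in[0,1]$ and $x\in\mathbb R^t$. By uniform continuity, there is $\delta>0$ such that $\|R_k(w)-R_k(w')\|\le\kappa/(2t)$ whenever $|w-w'|\le\delta$.

Let $d(v)=\max_{k\le t}|v_k-v_\infty|$. If $d(v)\le\delta$, replacing $R_k(w)$ by $R_k(v_\infty)$ in the integrals changes $\Phi(v)$ by at most $\kappa\,d(v)/2$ in norm. Hence $\|\Phi(v)\|\ge\kappa\,d(v)/2$. By (8), $d(v(u))$ never lies in $(0,\delta]$.

**Step 4: the path starts on the diagonal.** We show that $v_k(u)\to0$ as $u\downarrow0$ for every $k$. If not, some $k$ and $\varepsilon>0$ have $v_k(u)\ge\varepsilon$ for all $u$. Let $u\downarrow0$ in the second equation of (8).

- If $k\le t$, we get $\mathbb P(K=k,\,V_t\le\varepsilon)=0$. By (7), $\mathbb P(K(z)=k,\,U_t\le\varepsilon)=0$ for both $z$. By continuity, $R_k(0)=0$.
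- If $k=\infty$, we get $\mathbb P(K>t,\,V_t\le\varepsilon)=0$. Then $D_t(1)=D_t(0)=1$ almost surely on $\{U_t\le\varepsilon\}$, so the last column of $J_t(0)$ is zero.

Both cases contradict Assumption 3.2.

Thus $d(v(u))$ is continuous on $(0,1)$, tends to zero as $u\downarrow0$, and avoids $(0,\delta]$. By the intermediate value theorem it is identically zero. This completes the induction. ∎

### A.5 Proof of Proposition 3.3

Write $\Phi^\lambda$ for the function $\Phi$ of A.4 under the $\lambda$-modification. By Steps 1 and 2 there, it suffices to show the following for $\lambda$ outside a set of the stated dimension. For every $t$, any $v$ with $\Phi^\lambda(A,v)=0$ for all $A$ is diagonal.

For $t=1$,
$$\Phi^\lambda(v)=\mathbb P(C_1,U_1\le v_1)-\mathbb P(C_1,U_1\le v_\infty).$$
By the support condition, this is zero only if $v_1=v_\infty$.

Fix $t\ge2$ and take $A_l=I_l\times[0,1]^{t-2}$. Under the unmodified distribution, define
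$$H_l(x)=\mathbb P(C_1,\,U_1\in I_l,\,U_t\le x),\qquad\bar H_l(v)=\mathbb P(C_1,\,U_1\in I_l,\,U_t\le v_{K(0)}).$$
Each $H_l$ is strictly increasing by the support condition. The functions $H_l$, $\bar H_l$ and $\Phi^0(A_l,\cdot)$ are Lipschitz because $U_t$ is uniform. The definition of the modification gives
$$\Phi^\lambda(A_l,v)=\Phi^0(A_l,v)+\sum_{k\in\mathcal K\setminus\{1\}}\lambda_{l,k}\big[\bar H_l(v)-H_l(v_k)\big].\tag{9}$$
Let $v$ be nondiagonal. There are two cases.

**Case 1: $v_2=\dots=v_t=v_\infty\ne v_1$.** Only first-period compliers contribute to $\Phi^\lambda$. For every $\lambda$,
$$\Phi^\lambda(A_l,v)=H_l(v_1)-H_l(v_\infty)\ne0.$$

**Case 2: $v_2,\dots,v_t,v_\infty$ are not all equal.** For each $l$, the numbers $H_l(v_k)$, $k\ne1$, are not all equal. So some $k_l\ne1$ has $\bar H_l(v)\ne H_l(v_{k_l})$. Thus $v$ belongs to one of the countably many sets
$$E=\big\{v\in[0,1]^{t+1}:\ |\bar H_l(v)-H_l(v_{k_l})|\ge1/n\ \text{ for all }l\big\},$$
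indexed by $(k_1,\dots,k_N)$ and a positive integer $n$.

Fix such a set. For $v\in E$, setting (9) to zero determines $\lambda_{l,k_l}$ from $v$ and the other entries in row $l$ of $\lambda$. This function is Lipschitz: it is a ratio of bounded Lipschitz functions whose denominator is at least $1/n$ in absolute value.

The $N$ equations determine $N$ distinct entries of $\lambda$. Hence the $\lambda\in\Lambda$ for which some $v\in E$ solves all $N$ equations lie in a Lipschitz image of a subset of $\mathbb R^{t+1}\times\mathbb R^{NT-N}$. Lipschitz maps do not increase Hausdorff dimension, so this set has dimension at most $NT-N+t+1$.

Let $\mathcal N$ be the union of these sets over $E$ and $t$. The union is countable, so its dimension is at most $NT-(N-T-1)<NT$, and it is Lebesgue null. Its construction involves only the distribution of $(U,G)$. ∎

### A.6 Proof of Remark 3

Partition $[0,1]$ into intervals $B_g$ of length $\pi_g$. Given $G=g$, draw $U_1,\dots,U_T$ independently from the equal mixture of the uniform distributions on $[0,1]$ and on $B_g$. Each $U_t$ is then uniform, and $U$ has full support in every group.

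For $k\le t$, let $\bar\Delta_{t,k}=\sum_g\pi_g\Delta_t^{t-k}(g)$. Choose a Lipschitz function $\phi_{t,k}$ whose average over each $B_g$ is $2\Delta_t^{t-k}(g)-\bar\Delta_{t,k}$. Its average over $[0,1]$ is $\bar\Delta_{t,k}$, so
$$\mathbb E[\phi_{t,k}(U_t)\mid G=g]=\Delta_t^{t-k}(g).$$

Take $L$ larger than all the Lipschitz constants. Set $Y_t(\infty)=LU_t$ and $Y_t(k)=LU_t+\phi_{t,k}(U_t)$, and draw $Z$ independently. Every potential outcome at $t$ is a continuous, strictly increasing function of $U_t$. Assumption 2.3 therefore holds, and the average effects are the prescribed ones. ∎
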